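# On the Optimality of Distance Based Classifiers for HDLSS Data with Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

In high dimension, low sample size (HDLSS) problems, classifiers based on generalized distances are known to classify perfectly if the variables are weakly dependent and the classes have different marginals. We drop both assumptions and ask how small the misclassification probability can be. Our benchmark is an oracle that knows the populations, except for the order of the variables and a small measurement error. For arbitrary populations on $[0,1]^d$, we identify the limiting error of this oracle. We prove that it is attained by one tuning-free classifier that uses only pairwise generalized distances. The proof gives an oracle inequality whose remainder is the same for all populations and does not grow with $d$. We also show that whenever the oracle classifies perfectly from a fixed sample, the NN-gMADD classifier of Roy et al. (2022) with $N$ observations has limiting error $O(1/N)$ along subsequences. Finally, we determine the cost of not knowing the populations. To match an oracle with $n$ observations, a sample size doubly exponential in $n$ is sufficient for our classifier and necessary for every classifier.

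## 1 Introduction

When the dimension $d$ is much larger than the sample size, many classifiers work only with the distances between observations. Hall et al. (2005) showed that, for weakly dependent variables, Euclidean distances converge after scaling to constants determined by locations and scales. The classifiers of Chan and Hall (2009) and Pal et al. (2016) are built on this fact. To detect other differences, Roy et al. (2022) used the generalized distance

$$h(\mathbf x,\mathbf z)=\frac1d\sum_{i=1}^d\gamma(|x_i-z_i|^2),\tag{1.1}$$

for instance with $\gamma(t)=1-e^{-t}$.

Let $\mathbf X\sim\mathbf F_j$ and $\mathbf Z\sim\mathbf F_{j'}$ be independent observations from classes $j$ and $j'$, and put $\tilde h(j,j')={\rm E}\,h(\mathbf X,\mathbf Z)$. For two classes and bounded $\gamma$, Roy et al. proved that their gSAVG and NN-gMADD classifiers become perfect as $d\to\infty$ under two conditions. We keep their labels, and state the first condition in the form in which it is used.

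- $(A2)$ ${\rm Var}\,h(\mathbf X,\mathbf Z)\to0$ for all $j,j'$.
- $(A3)$ $\liminf_d\tilde\xi_d>0$, where $\tilde\xi_d=\tilde h(1,2)-\frac12\{\tilde h(1,1)+\tilde h(2,2)\}$.

The first condition expresses weak dependence, and the second asks for a difference between the marginals. Later work has treated heavy tails (Ray Choudhury et al., 2023), mixtures of weakly dependent sub-classes (Ghosh et al., 2024) and spiked covariance matrices (Aoshima and Yata, 2019). Each of these results gives sufficient conditions for a particular classifier within a particular model. Without any model, Bleakley and Ramdas (2026) showed that one observation per class suffices to beat a random guess, though possibly by very little.

We consider two examples. In both, $X_i=G(V_i)$, where $G$ is the standard normal distribution function, and the two classes are equally likely.

**Example 1** *The vector $\mathbf V$ is Gaussian with standard marginals and consists of $b$ independent blocks of equal size. Within a block, all correlations are $0.3$ in the first class and $0.7$ in the second. The number $b$ may be fixed, or may grow with $d$.*

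**Example 2** *We have $V_i=W+e_i$, where the $e_i$ are i.i.d. standard normal. The factor $W$ is independent of them and has an arbitrary law in each class.*

Assumption $(A3)$ fails in Example 1, and $(A2)$ generally fails in Example 2. When the assumptions fail, existing theory does not say whether the problem is hard or distances are simply the wrong tool. Two questions are thus left open. What is the smallest error achievable for HDLSS data from arbitrary populations? Is anything lost by reducing such data to pairwise distances?

In this article, we answer both questions for classifiers that do not know the order of the variables and tolerate a small measurement error. Among these, we allow even classifiers that are told the populations.

1. The smallest limiting error is the Bayes risk $\Delta^*$ based on finitely many averages of functions of single variables. One distance based classifier attains it for every sequence of populations (Theorems 3.1 and 3.2). Under $(A2)$, it follows that $(A3)$ is necessary as well as sufficient (Corollary 3.3).
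2. If any such classifier is perfect with a fixed sample size, then NN-gMADD succeeds too, without any assumption on the dependence (Theorem 3.4).
3. Matching an informed classifier with $n$ observations takes $\exp(e^{\Theta(n)})$ observations (Theorem 4.1). For variables with $q$ values and an adversarially perturbed test point, it takes $\exp(\Theta(q^n))$ (Theorem 4.2).

Several ideas come from other areas. Our starting observation is that the population version of gMADD is an instance of the *similarity distance* of Lovász and Szegedy (2007, 2010). They proved that this distance has bounded covering numbers and that its Voronoi cells form weakly regular partitions in the sense of Frieze and Kannan (1999). Lemmas 2.1 and 2.3 are Hilbert space versions of these facts.

Regularity methods for distributions on strings were developed by Coja-Oghlan and Hahn-Klimroth (2021). Chakraborty et al. (2024) used them for index-invariant property testers that read boundedly many entries. A classifier reads all entries exactly, so our lower bound needs a further argument. It hides a histogram behind added noise, an idea familiar from the shuffle model of privacy (Balle et al., 2019).

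Comparison with an oracle that knows the truth up to a permutation appears in distribution estimation (Orlitsky and Suresh, 2015; Valiant and Valiant, 2016). Tang et al. (2013) proved consistency of vertex classification in graphs with an assumed latent position model. We assume no model.

The rest of the article has the following plan. Section 2 defines the classifier, and Section 3 establishes its optimality. Section 4 deals with the sample size, and Section 5 with the scope of the results. Proofs are in Appendix A, and the notation is listed in Appendix B.

## 2 A Prototype Classifier Based on Generalized Distances

Let $P$ be the joint law of an observation $\mathbf X\in[0,1]^d$ and its label $Y\in\{1,\ldots,J\}$. *No assumption is made on $P$.* Real-valued variables can first be mapped into $[0,1]$ by a fixed strictly increasing function. For a classifier $\delta$ trained on $N$ i.i.d. pairs $(\mathbf X_a,Y_a)$ from $P$, we denote the misclassification probability by $\Delta_N(\delta;P)$.

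Throughout, $h$ is given by (1.1) with
$$\gamma(t)=\int(1-e^{-st})\,\nu(ds),$$
where $\nu$ is a probability measure on $(0,\infty)$ with finite mean. This includes $\gamma(t)=1-e^{-t}$.

### 2.1 Construction of the Classifier

Let $N\ge16$ and $k=\lfloor\sqrt N\rfloor$. The observations $\mathbf X_1,\ldots,\mathbf X_k$ serve as prototypes. The next $k$ observations define the dissimilarity

$$\psi(\mathbf x,\mathbf z)=\Big[\frac1k\sum_{a=k+1}^{2k}\{h(\mathbf x,\mathbf X_a)-h(\mathbf z,\mathbf X_a)\}^2\Big]^{1/2}.\tag{2.1}$$

Let $c(\mathbf x)$ be the index of the prototype nearest to $\mathbf x$ in $\psi$. The classifier $\delta_{\rm Proto}$ assigns a test point $\mathbf Z$ to the most frequent label among the observations $\mathbf X_a$ with $a>2k$ and $c(\mathbf X_a)=c(\mathbf Z)$. All ties go to the smallest index.

This is the Proto-NN rule of Györfi and Weiss (2021), applied to the root mean square version of gMADD. We use prototypes because $k$-NN rules can be inconsistent in general metric spaces (Cérou and Guyader, 2006).

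### 2.2 Behavior of Generalized Distances under Arbitrary Dependence

The population version of (2.1) is the pseudometric
$$\rho(\mathbf x,\mathbf z)=\big[{\rm E}\{h(\mathbf x,\mathbf X)-h(\mathbf z,\mathbf X)\}^2\big]^{1/2}\le1.$$
Distances need not concentrate in our setting. The following property takes the place of concentration.

**Lemma 2.1** *For every $d$, $P$ and $\zeta>0$, the cube $[0,1]^d$ can be split into at most $\exp(1/\zeta^2)$ Borel sets of $\rho$-diameter at most $\sqrt{18}\,\zeta$.*

By a *summary* we mean any random vector $U$ defined jointly with $(\mathbf X,Y)$. Let $\Delta(U)$ be the Bayes risk for predicting $Y$ from $U$. Given $U$, draw $\mathbf X'$ from the conditional law of $\mathbf X$, conditionally independently of $(\mathbf X,Y)$, and put
$$\epsilon(U)^2={\rm E}\,\rho^2(\mathbf X,\mathbf X').$$
The vector $\mathbf X'$ has the law of $\mathbf X$. A guess of $Y$ based on $\mathbf X'$ and on independent randomness is wrong with probability at least $\Delta(U)$.

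**Lemma 2.2** *Given the first $2k$ training observations, let $U=c(\mathbf X)$. With expectations taken over these observations,*
$${\rm E}\,\epsilon(U)^2\le\frac{250}{\log N}\qquad\text{and}\qquad\Delta_N(\delta_{\rm Proto};P)\le{\rm E}\,\Delta(U)+\sqrt{2J}\,N^{-1/4}.$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa(u,v)=1-\gamma(|u-v|^2)$ on $[0,1]$. The next lemma shows that a summary which nearly determines the distances from $\mathbf X$ to other observations also nearly determines any given average over the variables.

**Lemma 2.3** *Let $U$ be a summary, let $I_1,\ldots,I_r$ be disjoint sets of variables, and let $f_1,\ldots,f_d\in\mathcal H$ have norms at most $\Lambda$. Then*
$${\rm E}\sum_{s=1}^r\Big|\frac1d\sum_{i\in I_s}\{f_i(X_i)-f_i(X_i')\}\Big|\le\Lambda\{4r\,\epsilon(U)^2\}^{1/4}.$$

## 3 Optimality of Distance Based Classification

Let $\mathcal N_\eta(P)$ be the set of laws of pairs $(\tilde{\mathbf X},Y)$ that can be coupled with $(\mathbf X,Y)\sim P$ so that, for some fixed permutation $\sigma$,
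$$\frac1d\sum_{i=1}^d|\tilde X_{\sigma(i)}-X_i|\le\eta\quad\text{almost surely}.$$

An *oracle* is any classifier, possibly randomized, that may depend on $P$. It may also choose the classes from which its $n$ training observations are drawn, deterministically or at random. This covers both fixed class sizes and i.i.d. sampling. Its data come from an unknown $Q\in\mathcal N_\eta(P)$. Our benchmark is the local minimax risk
$$R_{n,\eta}(P)=\inf_{\text{oracles}}\ \sup_{Q\in\mathcal N_\eta(P)}{\rm P}_Q(\text{misclassification}).$$

A classifier that treats the variables symmetrically is unaffected by $\sigma$. Its worst error under measurement errors of size $\eta$ is therefore at least $R_{n,\eta}(P)$. This applies to distance based rules, support vector machines, penalized regression, and rules that first cluster the variables using the data.

Neither part of the definition of $\mathcal N_\eta(P)$ can be omitted. Without the measurement error, the oracle is perfect when $Y$ is an arbitrary function of the number of ones in a binary vector. Without the permutation, it is perfect when $Y$ is an arbitrary labeling of the words of an error correcting code. In either case, no single classifier can compete using a sample size that is bounded in $d$.

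**Theorem 3.1** *For every $\eta\in(0,1)$, there is a constant $C=C(\eta,\gamma,J)$ such that the following hold for all $d$, $P$ and $n\ge1$.*

*(a) For every summary $U$,*
$$R_{n,\eta}(P)\ge\Delta(U)-C^n\{\epsilon(U)^{1/4}+d^{-1/4}\}.$$

*(b) For every $N\ge16$,*
$$\Delta_N(\delta_{\rm Proto};P)\le R_{n,\eta}(P)+C^n\{(\log N)^{-1/8}+d^{-1/4}\}.$$

The idea is as follows. The oracle can tell variables apart only through their values in the training sample. It therefore sees the test point through averages over sets of variables that were chosen independently of that point. By Lemma 2.3, these averages change little if the test point is replaced by another with the same summary. A small proportion of noise variables then hides the change that remains.

### 3.1 Behavior of the Classifier in HDLSS Asymptotic Regime

We now describe the optimal error directly in terms of the populations. For an integer $L\ge1$, consider statistics
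$$S_l(\mathbf x)=\frac1d\sum_{i=1}^df_{l,i}(x_i),\qquad1\le l\le L,$$
where each $f_{l,i}:[0,1]\to[-1,1]$ is $L$-Lipschitz. Consider the rules that choose class $j$ with probability $g_j(S_1,\ldots,S_L)$, where each $g_j$ is $L$-Lipschitz for the $\ell_1$ norm. Let $B_L(P)$ be the infimum of their error probabilities under $P$. It is non-increasing in $L$. For a sequence of problems $P_d$, define
$$\Delta^*=\lim_{L\to\infty}\limsup_{d\to\infty}B_L(P_d).$$
This number involves neither distances nor training samples.

**Theorem 3.2** *Let $(P_d)$ be any sequence of $J$-class problems.*

*(a) For every fixed $n$ and $\eta>0$, we have $\limsup_dR_{n,\eta}(P_d)\ge\Delta^*$.*

*(b) As $N\to\infty$ and $\eta\to0$, in any manner, both*
$$\limsup_{d\to\infty}R_{N,\eta}(P_d)\qquad\text{and}\qquad\limsup_{d\to\infty}\sup_{Q\in\mathcal N_\eta(P_d)}\Delta_N(\delta_{\rm Proto};Q)$$
*converge to $\Delta^*$.*

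*(c) If $N_d\to\infty$, however slowly, then $\limsup_d\Delta_{N_d}(\delta_{\rm Proto};P_d)\le\Delta^*$.*

The theorem applies equally to any subsequence of dimensions. In this limit, nothing is lost by reducing the data to pairwise generalized distances, or by not knowing the populations. Since $\Delta^*$ does not depend on $\gamma$, all the functions $\gamma$ of Section 2 are equally good in the limit.

**Corollary 3.3** *Consider two classes with fixed positive priors $\pi_1,\pi_2$, and assume $(A2)$. Then $\Delta^*=0$ if $(A3)$ holds, and $\Delta^*=\min\{\pi_1,\pi_2\}$ otherwise.*

Let us return to Example 1. If $b\to\infty$, then $h$ is an average of $b$ independent bounded terms, so $(A2)$ holds. The marginals are equal, and hence $\Delta^*=1/2$. With a fixed sample size, no robust procedure can make up for not knowing the blocks.

If $b$ is fixed, let $S_1$ and $S_2$ be $d^{-1}$ times the sums of $\cos V_i$ and $\sin V_i$ over the first block. Then $S_1^2+S_2^2$ converges to $b^{-2}e^{-0.7}$ in the first class and to $b^{-2}e^{-0.3}$ in the second. The $X_i$ are uniform, so we may approximate $\cos G^{-1}$ and $\sin G^{-1}$ in $L^1[0,1]$ by Lipschitz functions. This gives $\Delta^*=0$. Thus $\delta_{\rm Proto}$ is asymptotically perfect, although the marginals are identical and it never estimates the blocks.

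In Example 2, the average of the $X_i$ converges to $G(W/\sqrt2)$, which determines $W$. Also, $\mathbf X$ depends on $Y$ only through $W$. Approximating the Bayes rule by Lipschitz functions, we find that $\Delta^*$ is the Bayes risk based on $W$.

### 3.2 Comparison between NN-gMADD and the Oracle

The NN-gMADD classifier assigns $\mathbf Z$ the label of the observation $\mathbf X_a$ that minimizes
$$\frac1{N-1}\sum_{a'\ne a}|h(\mathbf Z,\mathbf X_{a'})-h(\mathbf X_a,\mathbf X_{a'})|.\tag{3.1}$$
The next theorem replaces $(A2)$ and $(A3)$ by the assumption that perfect classification is possible at all.

**Theorem 3.4** *Suppose that $R_{n,\eta}(P_d)\to0$ for some fixed $n$ and $\eta>0$. Then every sequence of dimensions has a subsequence along which, for some finite $C$,*
$$\limsup_d\Delta_N(\delta_{\rm NN\text{-}gMADD};P_d)\le C/N\quad\text{for all }N\ge2.$$
*In particular, if these error probabilities converge as $d\to\infty$ for each $N$, then their limits are $O(1/N)$.*

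The hypothesis holds under $(A2)$ and $(A3)$ for small $\eta$, because gSAVG is then perfect and $h$ changes by $O(\eta)$ under the measurement error.

**Remark 3.5** The lemmas and theorems of Sections 2 and 3 hold with the same proofs if each $x_i$ is a known group of $d_0$ variables, with $d_0$ fixed, and $|u-v|$ stands for $d_0^{-1/2}\|u-v\|$. The permutation then acts on groups, and the constants depend on $d_0$. Theorem 3.4 becomes a statement about the NN-bgMADD classifier of Roy et al. (2022).

## 4 Sample Size Needed to Match the Oracle

By Theorem 3.1(b), $\exp(e^{O(n)})$ observations bring $\delta_{\rm Proto}$ within any fixed tolerance of the oracle when $d$ is large. No classifier can avoid this growth.

**Theorem 4.1** *Let $0<\theta<1/2$ and $0<\eta\le\theta/100$. Let $n$ be sufficiently large and $N\le\exp(e^{\theta n/400})$. Then, for infinitely many $d$ and for every classifier $\delta$, some two-class problem $P$ on $\{0,1\}^d$ satisfies*
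$$R_{n,\eta}(P)\le\theta\qquad\text{and}\qquad\Delta_N(\delta;P)\ge\tfrac12-\theta.$$

For categorical data, a more precise result holds under a second common notion of robustness. Suppose that the variables take values in a fixed set $A\subset[0,1]$ with $q\ge2$ elements. The variables are again permuted by an unknown $\sigma$, but the training sample is observed exactly. An adversary, who sees the training sample, the test point and its label, may replace at most $\eta d$ entries of the test point by other elements of $A$. Let $R^\circ_{n,\eta}(P)$ be the minimax error of an oracle in this setting.

**Theorem 4.2** *(a) There is a constant $C=C(A,\gamma,J)$ such that, for all $d$, $P$, $n\ge1$, $\eta\in(0,1)$ and $N\ge16$,*
$$\Delta_N(\delta_{\rm Proto};P)\le R^\circ_{n,\eta}(P)+\frac C\eta\Big(\frac{q^n}{\log N}\Big)^{1/4}.$$

*(b) Let $0<\theta<1/2$ and $0<\eta\le1/32$. Let $n$ be sufficiently large and $\log N\le\theta q^n/3000$. Then, for all sufficiently large $d$ and for every classifier $\delta$, some two-class problem $P$ on $A^d$ satisfies $R^\circ_{n,\eta}(P)\le\theta$ and $\Delta_N(\delta;P)\ge\frac12-\theta$.*

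So the threshold is $\log N\asymp q^n$, and pairwise distances suffice to reach it.

## 5 Concluding Remarks

We have determined the optimal limiting error for HDLSS data from arbitrary populations, among classifiers that do not know the order of the variables and tolerate a small measurement error. A rule based on differences of generalized distances attains it. The weak dependence conditions of earlier work are therefore not needed for the optimality of such rules. Their role is to make a very small sample sufficient.

The slow rates in Theorems 3.1 and 4.2 describe the worst case, in which the populations have very many strong factors. For a given $P$, the proofs allow $1/\log N$ to be replaced by ${\rm E}\,\epsilon(U)^2+1/N$, with $U$ as in Lemma 2.2. This can be much smaller. We do not claim that the exponents $1/8$ and $1/4$ are optimal, and we have not studied numerical performance.

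Two kinds of information lie outside our benchmark. A signal confined to $o(d)$ variables is erased by the measurement error. Information in the order of the variables is covered only through known groups of fixed size. An analogous theory for sparse signals under arbitrary dependence remains open.

## Appendix A. Proofs and Mathematical Details

We first collect some facts about the kernel. As a mixture of Gaussian kernels, $\kappa(u,v)$ is the Fourier transform at $u-v$ of an everywhere positive density. Hence $\iint\kappa\,d\mu\,d\mu>0$ for every non-zero finite signed measure $\mu$ on $[0,1]$. It follows that $\mathcal H$ is dense in $C[0,1]$, and that every function on a finite subset of $[0,1]$ extends to a member of $\mathcal H$. Each $f\in\mathcal H$ is bounded by $\|f\|$ and is $L_0\|f\|$-Lipschitz, where $L_0=\sqrt{2\gamma'(0)}$.

Define $\Phi(\mathbf x)=d^{-1/2}(\kappa(x_i,\cdot))_{i\le d}\in\mathcal H^d$. Then
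$$\langle\Phi(\mathbf x),\Phi(\mathbf z)\rangle=1-h(\mathbf x,\mathbf z),\qquad\|\Phi(\mathbf x)\|=1,\qquad\|\Phi(\mathbf x)-\Phi(\mathbf z)\|^2\le2.$$
The operator $\Sigma={\rm E}[\Phi(\mathbf X)\otimes\Phi(\mathbf X)]$ is positive and has trace one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, with orthonormal eigenvectors $v_l$, and put $y_l(\mathbf x)=\sqrt{\lambda_l}\langle\Phi(\mathbf x),v_l\rangle$. Then
$$\rho^2(\mathbf x,\mathbf z)=\big\langle\Phi(\mathbf x)-\Phi(\mathbf z),\,\Sigma\{\Phi(\mathbf x)-\Phi(\mathbf z)\}\big\rangle=\sum_l\{y_l(\mathbf x)-y_l(\mathbf z)\}^2.\tag{A.1}$$

**Proof of Lemma 2.1** Let $m$ be the number of eigenvalues exceeding $\zeta^2$. The terms with $l>m$ contribute at most $2\zeta^2$ to (A.1), so we may assume $m\ge1$.

The vector $(y_1,\ldots,y_m)$ lies in the ellipsoid $\mathcal E$ with semi-axes $\sqrt{\lambda_l}$, which contains the ball of radius $\zeta$. Take a maximal subset of $\mathcal E$ with mutual distances exceeding $2\zeta$. The balls of radius $\zeta$ around its points are disjoint and lie in $2\mathcal E$. Since $2\sqrt t\le e^t$, the number of points is at most
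$$\prod_{l\le m}\frac{2\sqrt{\lambda_l}}\zeta\le\exp\Big(\sum_l\frac{\lambda_l}{\zeta^2}\Big)=\exp(1/\zeta^2).$$
Group the vectors $\mathbf x$ according to the nearest of these points. Within a group, the terms with $l\le m$ contribute at most $16\zeta^2$ to (A.1). ∎

We shall twice use the following fact. For a partition into $K$ sets with probabilities $p_1,\ldots,p_K$, the probability that none of $k$ independent observations falls in the set containing $\mathbf X$ is
$$\sum_sp_s(1-p_s)^k\le K/k.\tag{A.2}$$

**Proof of Lemma 2.2** Lemma 2.1 with $\zeta^2=2/\log k$, together with (A.2), gives
$${\rm E}\min_{a\le k}\rho^2(\mathbf X,\mathbf X_a)\le36/\log k+k^{-1/2}.$$
The first equality in (A.1) holds for $\psi$ if $\Sigma$ is replaced by its empirical version $\hat\Sigma$, based on $\mathbf X_{k+1},\ldots,\mathbf X_{2k}$. So $|\psi^2-\rho^2|\le2\|\hat\Sigma-\Sigma\|_{\rm HS}$ everywhere, where HS denotes the Hilbert–Schmidt norm. Also, ${\rm E}\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le1/k$. Therefore
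$${\rm E}\,\rho^2(\mathbf X,\mathbf X_{c(\mathbf X)})\le36/\log k+5k^{-1/2}\le41/\log k.$$

Given $U$, the vectors $\mathbf X$ and $\mathbf X'$ are i.i.d., and $\rho$ is a Hilbert space distance by (A.1). Their mean squared distance is thus at most twice the mean squared distance from $\mathbf X$ to the prototype. As $k\ge N^{1/3}$, the first claim follows.

Now condition on the first $2k$ observations. Let $p_{aj}={\rm P}(c(\mathbf X)=a,Y=j)$, and let $\hat p_{aj}$ be the corresponding relative frequency among the other $N-2k\ge N/2$ observations. The error of the majority vote exceeds $\Delta(U)$ by at most $\sum_{a,j}|\hat p_{aj}-p_{aj}|$. The mean of this sum is at most $\sum_{a,j}(2p_{aj}/N)^{1/2}\le(2kJ/N)^{1/2}$. ∎

**Proof of Lemma 2.3** Put $D=\Phi(\mathbf X)-\Phi(\mathbf X')$ and $\Gamma={\rm E}[D\otimes D]$. Let $(\mathbf W,\mathbf W')$ be an independent copy of $(\mathbf X,\mathbf X')$. Both $\mathbf W$ and $\mathbf W'$ have the law of $\mathbf X$, so
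$$\|\Gamma\|_{\rm HS}^2={\rm E}\langle D,\Phi(\mathbf W)-\Phi(\mathbf W')\rangle^2\le4\,{\rm E}\langle D,\Sigma D\rangle=4\epsilon(U)^2.$$

The vectors $w_s=d^{-1/2}(f_i\mathbb I\{i\in I_s\})_{i\le d}$ are orthogonal, and $\sum_s\|w_s\|^2\le\Lambda^2$. Let $\Pi$ be the orthogonal projection on their span. By the Cauchy–Schwarz inequality, the sum in the lemma is $\sum_s|\langle D,w_s\rangle|\le\Lambda\|\Pi D\|$. Finally,
$${\rm E}\|\Pi D\|^2={\rm tr}(\Pi\Gamma)\le\sqrt r\,\|\Gamma\|_{\rm HS}\le2\sqrt r\,\epsilon(U).\qquad∎$$

### A corrupted experiment

The proofs of Theorems 3.1 and 3.4 use the same construction. Fix $\eta\in(0,1)$, and put $\theta=\eta/8$. Choose a finite set $A\subset[0,1]$, of size $q$ say, and a continuous partition of unity $(\chi_a)_{a\in A}$ such that $\chi_a(u)=0$ when $|u-a|>\theta$.

For every $a\in A$ except one, choose $p_a\in\mathcal H$ uniformly within $\theta/q^2$ of $(1-\theta)\chi_a+\theta/q$. Define the remaining function by $\sum_ap_a=1$. Then $p_a\ge(1-\theta)\chi_a\ge0$ for all $a$. Each $p_a$ is a constant plus a function $f_a\in\mathcal H$, and we put $\Lambda=\max_a\|f_a\|$. Both $q$ and $\Lambda$ depend only on $\eta$ and $\gamma$.

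Let $\ell=\lfloor\eta d/2\rfloor$, and let $M\ge2$ be an integer. Given a permutation $\sigma$ and a vector $\mathbf t=(t_1,\ldots,t_M)$ of non-negative integers with sum $\ell$, corrupt each observation independently in three steps.

1. Round the entries independently, replacing $u$ by $a\in A$ with probability $p_a(u)$.
2. Split the last $\ell$ variables into consecutive groups of sizes $t_1,\ldots,t_M$. For each group, draw an independent uniform element of $A$, and write it in all variables of that group.
3. Permute the variables by $\sigma$.

Step 1 moves each entry by at most $2\theta=\eta/4$ in expectation. By Chebyshev's inequality, given the observation, its average displacement exceeds $\eta/2$ with probability at most $4/(\eta^2d)$. Step 2 adds at most $\eta/2$. If the rounding is skipped whenever its average displacement exceeds $\eta/2$, the resulting law belongs to $\mathcal N_\eta(P)$.

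Now draw $\sigma$ and $\mathbf t$ uniformly and independently, once for all observations. We call this the *corrupted experiment*. For every oracle,
$$\text{worst error over }\mathcal N_\eta(P)\ \ge\ \text{error in the corrupted experiment}-\frac{4(n+1)}{\eta^2d}.\tag{A.3}$$

Arrange the corrupted training observations and test point as the rows of an $(n+1)\times d$ array. Let $H$ be the histogram of its columns, which has $r=q^{n+1}$ entries. Given everything except $\sigma$, the columns appear in uniformly random order. So the decision of the oracle is a randomized function of $H$ and of the training labels $\mathbf Y=(Y_1,\ldots,Y_n)$.

For $s\in A^n$, let $I_s$ be the set of variables $i\le d-\ell$ whose rounded training values form the column $s$.

**Lemma A.1** *Let $(\mathbf Z,\mathbf Z',Y)$ be any random triple independent of the training sample. Let $H$ and $H'$ be the histograms obtained from the test points $\mathbf Z$ and $\mathbf Z'$, and put*
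$$\omega={\rm E}\sum_{s\in A^n}\sum_{a\in A}\Big|\frac1d\sum_{i\in I_s}\{f_a(Z_i)-f_a(Z_i')\}\Big|.$$
*The total variation distance between the laws of $(Y,\mathbf Y,H)$ and $(Y,\mathbf Y,H')$ is at most*
$$\frac{r^2}M+\frac M\eta\Big(\omega+2\sqrt{r/d}\Big).$$

**Proof** Use the same corrupted training sample for both arrays, and the same draws in Step 2. Let $H_0$ and $H_0'$ be the histograms of the first $d-\ell$ columns before Step 3.

Given $\mathbf Z$, $\mathbf Z'$ and the sets $I_s$, the count $H_0(s,a)$ is a sum of independent indicators with mean $\sum_{i\in I_s}p_a(Z_i)$. Its variance is at most its mean, and the $r$ means add up to at most $d$. The same holds for $H_0'$ with $\mathbf Z'$ in place of $\mathbf Z$. Hence
$${\rm E}\|H_0-H_0'\|_1\le d\omega+2\sqrt{rd}.\tag{A.4}$$

The $M$ groups of Step 2 carry i.i.d. uniform columns from $A^{n+1}$, independent of $\mathbf t$. The probability that some element of $A^{n+1}$ is carried by no group is at most $re^{-M/r}\le r^2/M$.

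Suppose that this does not happen, and condition on everything except $\mathbf t$. Both histograms are then affine functions of $\mathbf t$. Selecting one group for each element of $A^{n+1}$, we obtain an integer vector $\mathbf w$ with
$$\sum_gw_g=0,\qquad\|\mathbf w\|_1=\|H_0-H_0'\|_1,\qquad H(\mathbf t)=H'(\mathbf t+\mathbf w).$$
The conditional total variation distance between $H$ and $H'$ is thus at most that between $\mathbf t$ and $\mathbf t+\mathbf w$. Since $\mathbf t$ is uniform, the latter equals the probability that $\mathbf t+\mathbf w$ has a negative entry. For $0\le m\le\ell$,
$${\rm P}(t_g=m)=\binom{\ell-m+M-2}{M-2}\Big/\binom{\ell+M-1}{M-1}\le\frac{M-1}{\ell+M-1}\le\frac{2M}{\eta d}.$$
The negative parts of the $w_g$ add up to $\|\mathbf w\|_1/2$. So the conditional distance is at most $M\|\mathbf w\|_1/(\eta d)$. Taking expectations and using (A.4) completes the proof. ∎

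**Proof of Theorem 3.1** (a) Apply Lemma A.1 to the triple $(\mathbf X,\mathbf X',Y)$ associated with $U$. The sets $I_s$ are independent of this triple, so Lemma 2.3 gives $\omega\le q\Lambda\{4r\epsilon(U)^2\}^{1/4}$. Put $\tau=\epsilon(U)^{1/2}+d^{-1/2}\le2$. Then $\omega+2\sqrt{r/d}\le C_1\sqrt r\,\tau$, with $C_1=C_1(\eta,\gamma)$.

Take $M=1+\lceil\tau^{-1/2}\rceil\le4\tau^{-1/2}$. The distance in Lemma A.1 is then at most $(r^2+4C_1\sqrt r/\eta)\sqrt\tau$.

The pair $(\mathbf Y,H')$ is computed from $\mathbf X'$ and independent randomness. Any decision based on it therefore has error at least $\Delta(U)$. By (A.3),
$$R_{n,\eta}(P)\ge\Delta(U)-\Big(r^2+\frac{4C_1\sqrt r}\eta\Big)\sqrt\tau-\frac{4(n+1)}{\eta^2d}.$$
Since $r=q^{n+1}$, this proves (a).

(b) Apply (a) to the summary of Lemma 2.2, and take expectations. By Jensen's inequality, ${\rm E}\,\epsilon(U)^{1/4}\le(250/\log N)^{1/8}$. The result follows from Lemma 2.2 after enlarging $C$. ∎

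**Proof of Theorem 3.2** (a) We may assume $\eta<1$ and $n\ge1$. Let $L\ge L_0$, write $\mathbf y=(y_1,\ldots,y_L)$, and take the summary
$$U=\mathbf y(\mathbf X)+L^{-1}\mathbf e,$$
where $\mathbf e$ is an independent standard normal vector. We have
$${\rm E}\|\mathbf y(\mathbf X)-\mathbf y(\mathbf X')\|^2\le2\,{\rm E}\|\mathbf y(\mathbf X)-U\|^2=2/L.$$
The remaining terms in (A.1) contribute at most $2\lambda_{L+1}\le2/L$. So $\epsilon(U)^2\le4/L$.

If $\lambda_l>0$, the variable $T_l=\lambda_l^{-1/2}\langle\Phi(\mathbf X),v_l\rangle$ has ${\rm E}\,T_l^2=1$. The relation $\Sigma v_l=\lambda_lv_l$ gives
$$y_l(\mathbf x)=\frac1d\sum_if_{l,i}(x_i),\qquad f_{l,i}={\rm E}[T_l\,\kappa(X_i,\cdot)].$$
These functions have $\mathcal H$-norm at most one, so they are bounded by one and are $L$-Lipschitz. If $\lambda_l=0$, then $y_l=0$.

Let $g_j(\mathbf u)$ be the probability that the Bayes rule based on $U$ chooses class $j$ at the point $\mathbf u+L^{-1}\mathbf e$. The total variation distance between $\mathbf u+L^{-1}\mathbf e$ and $\mathbf u'+L^{-1}\mathbf e$ is at most $L\|\mathbf u-\mathbf u'\|_1$, so $g_j$ is $L$-Lipschitz. Hence $B_L(P)\le\Delta(U)$, and Theorem 3.1(a) gives
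$$B_L(P)\le R_{n,\eta}(P)+C^n\{(4/L)^{1/8}+d^{-1/4}\}.$$
Let $d\to\infty$, and then $L\to\infty$.

(b), (c) Fix $L$ and $\theta>0$. By the Arzelà–Ascoli theorem and the density of $\mathcal H$, there is a finite $\Lambda_{L,\theta}$ such that every $L$-Lipschitz function $f:[0,1]\to[-1,1]$ is uniformly within $\theta$ of a function of $\mathcal H$-norm at most $\Lambda_{L,\theta}$.

Let $Q\in\mathcal N_\eta(P)$. After the functions $f_{l,i}$ are reordered by $\sigma$, the measurement error changes each $S_l$ by at most $L\eta$. So $B_L(Q)\le B_L(P)+L^3\eta$.

For any summary $U$ under $Q$, Lemma 2.3 with $r=1$ gives
$${\rm E}|S_l(\mathbf X)-S_l(\mathbf X')|\le2\theta+\Lambda_{L,\theta}\{4\epsilon(U)^2\}^{1/4}.$$
Applying one of the rules that define $B_L(Q)$ to $\mathbf X'$ instead of $\mathbf X$ changes its error by at most $L^2$ times this bound. Applied to $\mathbf X'$, it has error at least $\Delta(U)$. Lemma 2.2, used for $Q$, now yields
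$$\sup_{Q\in\mathcal N_\eta(P)}\Delta_N(\delta_{\rm Proto};Q)\le B_L(P)+L^3\eta+2L^2\theta+L^2\Lambda_{L,\theta}\Big(\frac{1000}{\log N}\Big)^{1/4}+\frac{\sqrt{2J}}{N^{1/4}}.$$
This holds for all $d$ and $P$. Take the limits in (b) or (c), then let $\theta\to0$, and finally let $L\to\infty$. This proves (c) and the upper bound for $\delta_{\rm Proto}$ in (b). The left side is at least $R_{N,\eta}(P)$, so part (a) gives the rest of (b). ∎

**Proof of Corollary 3.3** Let $m_j$ be the mean of $\Phi(\mathbf X)$ in class $j$. Then $\tilde h(j,j')=1-\langle m_j,m_{j'}\rangle$ and $\|m_1-m_2\|^2=2\tilde\xi_d$.

The statistic $S(\mathbf x)=\langle\Phi(\mathbf x),m_1-m_2\rangle$ is an average of $2L_0$-Lipschitz functions bounded by one. Its class means differ by $2\tilde\xi_d$. It is a difference of two conditional expectations of $h$, so its variance in each class tends to zero by $(A2)$. Under $(A3)$, a Lipschitz ramp function of $S$ has vanishing error, and $\Delta^*=0$.

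If $(A3)$ fails, then $\|m_1-m_2\|\to0$ along a subsequence. Along it, the differences between the numbers $\tilde h(j,j')$ tend to zero. By $(A2)$, a constant summary $U$ then has $\epsilon(U)\to0$, while $\Delta(U)=\min\{\pi_1,\pi_2\}$. Theorems 3.1(a) and 3.2(b) give $\Delta^*\ge\min\{\pi_1,\pi_2\}$. A constant rule gives the reverse inequality. ∎

**Proof of Theorem 3.4** We may assume $\eta<1$. Fix oracles whose worst errors tend to zero, and consider the corrupted experiment with $M=4r^2$. Put
$$w_{s,a}=d^{-1/2}(f_a\mathbb I\{i\in I_s\})_{i\le d},\qquad\text{so that}\qquad\sum_{s,a}\|w_{s,a}\|^2\le q\Lambda^2.$$
Let $\Pi_B$ be the spectral projection of $\Sigma$ for a Borel set $B\subset[0,1]$. The measures
$$\mu_d(B)={\rm E}\sum_{s,a}\|\Pi_Bw_{s,a}\|^2$$
have bounded total mass. Pass to a subsequence along which they converge weakly to a measure $\mu$. Since $\mu((0,\beta])\to0$ as $\beta\to0$, we can choose $\beta\in(0,1)$, and then $\zeta>0$, such that
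$$\frac{M\sqrt r}\eta\Big\{\sqrt{2\mu((0,\beta])}+\sqrt q\,\Lambda\frac{3\zeta}{\sqrt\beta}\Big\}\le\frac14.\tag{A.5}$$

We claim that, for independent pairs $(\mathbf X,Y)$ and $(\mathbf X_1,Y_1)$ from $P_d$,
$${\rm P}\big(Y\ne Y_1,\ \rho(\mathbf X,\mathbf X_1)\le\zeta\big)\to0.\tag{A.6}$$
Suppose not. By Lemma 2.1, the cube splits into boundedly many sets of $\rho$-diameter at most $\zeta$. So there are $\alpha>0$, labels $j\ne j'$ and, along a further subsequence, sets $E,E'$ such that
$${\rm P}(\mathbf X\in E,Y=j)\ge\alpha,\qquad{\rm P}(\mathbf X\in E',Y=j')\ge\alpha,\qquad\rho\le3\zeta\text{ on }E\times E'.$$

Draw $\mathbf Z$ and $\mathbf Z'$ from the conditional laws of $\mathbf X$ given these two events, and put $D=\Phi(\mathbf Z)-\Phi(\mathbf Z')$. For $0<\beta'<\beta$ and any fixed $w\in\mathcal H^d$,
$$|\langle D,\Pi_{(\beta,1]}w\rangle|\le\frac{3\zeta}{\sqrt\beta}\|w\|,\qquad|\langle D,\Pi_{[\beta',\beta]}w\rangle|\le\sqrt2\,\|\Pi_{[\beta',\beta]}w\|,\qquad{\rm E}\langle D,\Pi_{[0,\beta')}w\rangle^2\le\frac{4\beta'}\alpha\|w\|^2.$$
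The first bound follows from (A.1), and the second from $\|D\|^2\le2$. The third holds because the laws of $\mathbf Z$ and $\mathbf Z'$ have densities at most $1/\alpha$ with respect to the law of $\mathbf X$.

In Lemma A.1 we have $\omega=\sum_{s,a}{\rm E}|\langle D,w_{s,a}\rangle|$, and $D$ is independent of the $w_{s,a}$. By the Cauchy–Schwarz inequality,
$$\omega\le\sqrt r\,\Big\{\sqrt{2\mu_d([\beta',\beta])}+\sqrt q\,\Lambda\Big(\frac{3\zeta}{\sqrt\beta}+2\sqrt{\beta'/\alpha}\Big)\Big\}.$$
Weak convergence gives $\limsup_d\mu_d([\beta',\beta])\le\mu((0,\beta])$. Letting $d\to\infty$ and then $\beta'\to0$, we obtain $\limsup_dM\omega/\eta\le1/4$ from (A.5).

By Lemma A.1, the laws of $(\mathbf Y,H)$ and $(\mathbf Y,H')$ are within $1/2+o(1)$ in total variation. The correct labels in these two cases differ, so the two conditional error probabilities of the oracle add up to at least $1/2-o(1)$. Its error in the corrupted experiment is thus at least $\alpha/2-o(1)$. By (A.3), this contradicts the choice of the oracles, and (A.6) is proved.

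Now put $\rho_1(\mathbf x,\mathbf z)={\rm E}|h(\mathbf x,\mathbf X)-h(\mathbf z,\mathbf X)|$, so that $\rho^2\le\rho_1\le\rho$. Fix $N$, and let $\mathbf Z$ be the test point of NN-gMADD. Consider three events.

- Every training observation with a wrong label has $\rho_1(\mathbf Z,\mathbf X_a)>\zeta^2$. By (A.6), this has probability tending to one.
- Some training observation has $\rho_1(\mathbf Z,\mathbf X_a)\le\zeta^2/4$. By Lemma 2.1 and (A.2), this fails with probability at most $K/N$, where $K$ depends only on $\zeta$.
- For every $a$, the quantity (3.1) is within $\zeta^2/4$ of $\rho_1(\mathbf Z,\mathbf X_a)$. By Hoeffding's inequality, applied conditionally on $\mathbf Z$ and $\mathbf X_a$, this fails with probability at most $2N\exp\{-(N-1)\zeta^4/8\}$.

When all three occur, NN-gMADD is correct. The last two failure probabilities add up to $O(1/N)$. ∎

### Lower bounds on the sample size

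Both constructions start from $K=\lfloor e^{b/64}\rfloor$ distinct words $c_1,\ldots,c_K$ of length $b$. The variables are split into $b$ groups. An observation is obtained by choosing a word uniformly and writing its $g$-th symbol in every variable of group $g$. Each word has a fixed label.

If these labels are assigned by independent fair coins, the label of a word absent from the training sample is independent of the data. So, for every classifier $\delta$, some labeling satisfies
$$\Delta_N(\delta;P)\ge\tfrac12(1-N/K).\tag{A.7}$$
It remains to construct an oracle that succeeds for every labeling.

**Proof of Theorem 4.1** Let $b=\lfloor e^{\theta n/200}\rfloor$. Let $d$ be a multiple of $b$, and use groups of equal size. Then $N/K\to0$ as $n\to\infty$, and (A.7) gives the bound for $\delta$.

We choose binary words with the following property. For every $m\ge16\log b$, all distinct indices $k_1,\ldots,k_m$, all indices $k_1',\ldots,k_m'$ outside $\{k_1,\ldots,k_m\}$, and every map $\varphi$ from $\{1,\ldots,b\}$ to itself,
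$$\#\{(t,g):c_{k_t}(g)\ne c_{k_t'}(\varphi(g))\}>mb/4.\tag{A.8}$$
For independent uniform words, this count is binomial with parameters $mb$ and $1/2$. So (A.8) fails with probability at most $e^{-mb/8}$. For a given $m$, there are at most $K^{2m}b^b\le e^{3mb/32}$ choices of indices and maps. Since $\sum_{m\ge1}e^{-mb/32}\to0$ and $K^22^{-b}\to0$, distinct words with this property exist for large $n$.

The oracle samples i.i.d. and rounds every entry to the nearer of $0$ and $1$. Number the rows $0,\ldots,n$, with row $0$ the test point. Ignoring the training labels, the oracle finds indices $k_0',\ldots,k_n'$ and a map $\phi:\{1,\ldots,d\}\to\{1,\ldots,b\}$ for which the array $(c_{k_t'}(\phi(i)))_{t,i}$ is nearest to the rounded data in Hamming distance. It breaks ties uniformly at random, and reports the label of word $k_0'$.

The uncorrupted array, with its columns permuted by $\sigma$, is one of the candidates. It is within $2\eta(n+1)d$ of the rounded data. So it is within $4\eta(n+1)d$ of the fitted array.

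Suppose that the true indices $k_0,\ldots,k_n$ are distinct, and let $T=\{t:k_t'\ne k_t\}$. For $t,t'\in T$, draw an arc from $t$ to $t'$ if $k_t'=k_{t'}$. This graph has no loops and has out-degrees at most one, so it is 3-colorable. Hence some $T'\subset T$ with $|T'|\ge|T|/3$ contains no arc.

If $|T'|\ge16\log b$, apply (A.8) to the rows in $T'$, choosing each $\varphi(g)$ to minimize the number of disagreements for that $g$. Each group has $d/b$ variables, so the true and fitted arrays differ in at least $|T'|d/4$ entries. Whether or not $|T'|\ge16\log b$, we obtain
$$|T|\le48\log b+48\eta(n+1).$$
The rows are exchangeable, and the fit treats them symmetrically. Therefore, for large $n$,
$${\rm P}(k_0'\ne k_0)=\frac{{\rm E}|T|}{n+1}\le\frac{48\log b}{n+1}+48\eta+\frac{(n+1)^2}K\le\theta.\qquad∎$$

**Proof of Theorem 4.2** (a) For each $a\in A$, extend the indicator function of $a$ on $A$ to a member of $\mathcal H$. Let $\Lambda$ bound the norms of these extensions. For $s\in A^n$, let $I_s$ now be the set of all variables whose training column is $s$.

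Fix a summary $U$. Given the test pair $(\mathbf X,Y)$, the adversary draws $U$ and $\mathbf X'$. By changing
$$\frac12\sum_{s,a}\Big|\sum_{i\in I_s}\big(\mathbb I\{X_i=a\}-\mathbb I\{X_i'=a\}\big)\Big|$$
entries, it can give $\mathbf X$ the same symbol counts as $\mathbf X'$ in every $I_s$. By Lemma 2.3 and Markov's inequality, this number exceeds $\eta d$ with probability at most
$$p=\frac{q\Lambda}{2\eta}\{4q^n\epsilon(U)^2\}^{1/4}.$$
Otherwise the adversary makes the changes. The column histogram is then the one that $\mathbf X'$ would have produced.

With $\sigma$ uniform, the decision of the oracle is a randomized function of this histogram and the training labels. Hence $R^\circ_{n,\eta}(P)\ge\Delta(U)-p$. The result follows from Lemma 2.2 and Jensen's inequality.

(b) Let $b=\lfloor\theta q^n/24\rfloor$. Again $N/K\to0$, and (A.7) gives the bound for $\delta$. We choose words in $A^b$ with two properties:

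- any two words differ in more than $b/4$ positions;
- any two positions carry the same symbol in at most a fraction $(1+1/n)/q$ of the words.

For independent uniform words, Hoeffding's inequality bounds the probability of failure by $K^2e^{-b/8}+b^2\exp\{-2K/(nq)^2\}$. This tends to zero, so such words exist for large $n$.

Write $d=bm+b(b+1)/2+m'$ with $0\le m'<b$, and let $d$ be so large that $m\ge2b$. Give the groups the sizes
$$m+1,\ \ldots,\ m+b-1,\ m+b+m'.$$
These sizes are distinct and lie in $[m,2m)$, so $d<2mb$.

The oracle samples i.i.d. and forms the sets $I_s$. Each is a union of groups. A non-empty set of size less than $2m$ is a single group, and its size tells the oracle which one.

Two given groups have the same training column with probability at most $eq^{-n}$. By Markov's inequality, more than $b/8$ groups remain unidentified with probability at most $8eb/q^n\le\theta$. Outside this event, any two words differ on more than $mb/8>d/16$ identified variables. The adversary changes at most $d/32$ entries. So the word nearest to the test point on the identified variables is the true one, and the oracle reports its label. ∎

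## Appendix B. Notations

| Symbol | Denotes |
|---|---|
| $d$, $J$ | dimension, number of classes |
| $N$, $n$ | sample sizes of the classifier and of the oracle |
| $h$ | generalized distance |
| $\psi$, $\rho$ | empirical and population root mean square difference of distances |
| $\Delta_N(\delta;P)$ | misclassification probability of $\delta$ |
| $\Delta(U)$, $\epsilon(U)$ | Bayes risk and resolution of a summary $U$ |
| $\mathcal N_\eta(P)$ | laws within measurement error $\eta$ of a permutation of $P$ |
| $R_{n,\eta}$, $R^\circ_{n,\eta}$ | minimax errors of the oracle |
| $B_L$, $\Delta^*$ | best error based on $L$ averages, and its HDLSS limit |
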